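\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{optimisation}[theorem]{Optimisation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mfX}{\mathfrak{X}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}

\title{A Short Proof of the Minimal Kullback-Leibler Theorem\\
for Constrained L\'evy-It\^o Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

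\begin{document}
\maketitle

\begin{abstract}
Jaimungal, Pesenti and S\'anchez-Betancourt determined the measure of least
relative entropy under which a L\'evy-It\^o process has prescribed expected
terminal and running costs, together with its drift and compensator. We give a
short proof of their theorem. The optimal controls are read off from the
continuous martingale part and the jumps of one process, so no generator,
backward equation or dynamic programming is needed. Like them, we assume
Lipschitz coefficients, the existence of a Lagrange multiplier, and a candidate
value function of class $C^{1,2}$ before the terminal time. We do not need their
Novikov condition, growth bound, or continuity at the terminal time. Two moment
conditions, implied by their hypotheses, place the optimiser in their class of
admissible measures.
\end{abstract}

\noindent\emph{Keywords:} Relative entropy, Kullback-Leibler, L\'evy-It\^o
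processes, Doob transform, stochastic logarithm.

\section{Introduction}

Let $X$ be a L\'evy-It\^o process on $[0,T]$ under a reference measure $\P$.
Suppose that a modeller prescribes the expectations of finitely many terminal
and running costs of $X$, and wishes to move as little as possible from $\P$ in
Kullback-Leibler (KL) divergence. Article \cite{JPS} poses this problem over all
$\Q\ll\P$, as problem \eqref{P}, and over a class of measures given by
Dol\'eans-Dade exponentials, as problem \eqref{Pp}. Its main result
\cite[Theorems 2.9 and 2.11]{JPS} assumes that a Lagrange multiplier exists,
along with smoothness, growth and integrability conditions. It states that the
two problems have the same unique solution, that this solution is an exponential
tilt of $\P$, and that explicit feedback controls generate it.

The proof in \cite{JPS} goes from the controls to the density. It derives a
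nonlinear integro-differential equation, linearises it, applies the Feynman-Kac
formula, and proves a verification theorem by localisation. A long It\^o
computation then shows that the stochastic exponential of the controls is the
exponential tilt. Finally, an entropy identity gives optimality among all
$\Q\ll\P$.

We keep only that last identity, and go from the density to the controls. If $Z$
is the density process of the tilt and $J$ the candidate value function, the
Markov property gives
\[
 \log Z_t=-J(t,X_t)+\text{a continuous process of finite variation}.
\]
The stochastic logarithm of $Z$ is a local martingale, so its continuous
martingale part and its jumps determine it. Both are visible in this formula,
and they are the two optimal controls. No drift is computed. Moreover, $Z$ is a
true martingale on the closed interval $[0,T]$ by construction. This removes the
Novikov condition, the growth bound on $J$, and the continuity of $J$ at time
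$T$. We do keep the assumption that $J$ is $C^{1,2}$ before time $T$.

The tools are classical. The entropy identity, and the perturbation argument in
Section \ref{sec:converse}, go back to \cite{Csiszar}. The change of measure is
an $h$-transform in the sense of \cite{Doob}, and recovering a drift from a
density process is the method of \cite{Follmer}. Identifying a local martingale
by its continuous part and its jumps is a standard device from \cite{JS}. Our
contribution is to show that these tools alone give the theorem of \cite{JPS}.

The closest argument is in \cite{BK}, which treats Brownian noise and also
starts from the optimal density. For Markovian costs, its Remark 3.13 obtains
the drift by solving a linear equation and checking a martingale property. For
jump diffusions, \cite[Theorem 3.9]{ZC} writes an $h$-transform as a Girsanov
transform, assuming that $h$ solves the backward equation. The work in \cite{PR}
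uses functions in the domain of the extended generator, and \cite{KPJ} follows
the route of \cite{JPS} for compound Poisson processes. Articles
\cite{LeonardH,BOR} treat far more general Markov processes with less
smoothness, through stochastic derivatives and carr\'e du champ operators, for
running costs bounded below. Our proof never applies a generator to $e^{-J}$. In
particular, we need not show that its non-local term converges, which is not
evident when costs and jumps are unbounded.

Section \ref{sec:setup} fixes the model. The proof of the main result, Theorem
\ref{thm:main}, occupies Sections \ref{sec:candidate}--\ref{sec:solution}.
Section \ref{sec:complements} contains two complements on which that proof does
not depend. The first recovers the value function. The second shows that, in the
filtration generated by the noise, any solution of \eqref{Pp} solves \eqref{P},
with no multiplier or smoothness assumed. Section \ref{sec:examples} gives two
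examples in which our hypotheses hold and those of \cite{JPS} fail.

\section{Optimisation Problem and its Solution}

\subsection{Model Setup and Optimisation Problems}\label{sec:setup}

Let $(\Omega,\F,(\F_t)_{t\in[0,T]},\P)$ satisfy the usual conditions. It carries
an $m$-dimensional Brownian motion $W$ and independent Poisson random measures
$\mu_1,\dots,\mu_l$ on $[0,T]\times\R$, all relative to $(\F_t)$. We regard the
$\mu_j$ as one Poisson random measure $\mu$ with marks in
$\M=\{1,\dots,l\}\times\R$. Its compensator is $\nu(\diff z)\,\diff t$, and
$\tilde\mu$ is the compensated measure. Almost surely, $\mu$ has at most one
atom at each time and none at time $T$. We write
$H*\mu_t=\int_0^t\int_\M H_s(z)\,\mu(\diff s,\diff z)$, and similarly $H*\nu$
and $H*\tilde\mu$. The $\R^n$-valued process $X$ solves
\begin{equation}\label{eq:sde}
 \diff X_t=\alpha(t,X_t)\,\diff t+\sigma(t,X_t)\,\diff W_t
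 +\int_\M\gamma(t,X_{t-},z)\,\tilde\mu(\diff t,\diff z),\qquad X_0=x_0 .
\end{equation}

\begin{assumption}\label{ass:lip}
The coefficients are Borel. The maps $x\mapsto\alpha(t,x)$,
$x\mapsto\sigma(t,x)$ and $x\mapsto\gamma(t,x,\cdot)\in L^2(\nu)$ are Lipschitz
and of linear growth, uniformly in $t$.
\end{assumption}

This assumption is in force throughout. It ensures that \eqref{eq:sde} has a
unique c\`adl\`ag solution, which is Markov relative to $(\F_t)$ and satisfies
$\E[\sup_t|X_t|^2]<\infty$; see \cite[Chapter 6]{Applebaum}. We write $\E_{t,x}$
for the expectation when the solution starts from $x$ at time $t$.

Fix Borel functions $f\colon\R^n\to\R^{r_1}$ and $g\colon\R^n\to\R^{r_2}$, with
$g$ almost surely integrable along the paths of $X$, and targets
$c\in\R^{r_1}$, $d\in\R^{r_2}$. Put
\[
 \mfX=\Big(f(X_T)-c,\ \int_0^Tg(X_s)\,\diff s-d\Big),\qquad
 R=|f(X_T)|+\int_0^T|g(X_s)|\,\diff s+\sup_{t\le T}|X_t|^2 .
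\]
A probability measure $\Q\ll\P$ is \emph{feasible} if $\mfX$ is $\Q$-integrable
and $\E^\Q[\mfX]=0$. Its divergence is
$\KL{\Q}{\P}=\E^\Q[\log(\diff\Q/\diff\P)]\in[0,\infty]$, which vanishes only for
$\Q=\P$.

A \emph{control} is a progressive $\R^m$-valued process $\lambda$ together with
a predictable field $h<1$ for which the local martingale
\[
 N^{\lambda,h}=-\int_0^\cdot\lambda_s\cdot\diff W_s-h*\tilde\mu
\]
is defined on $[0,T]$. Let $Z^{\lambda,h}=\mcE(N^{\lambda,h})$ be its
Dol\'eans-Dade exponential. If $\E[Z_T^{\lambda,h}]=1$, set
$\diff\Q_{\lambda,h}=Z_T^{\lambda,h}\,\diff\P$. The control is
\emph{admissible} if, in addition, $\KL{\Q_{\lambda,h}}{\P}<\infty$ and
\begin{equation}\label{eq:moments}
 \E\Big[\int_0^T|\lambda_t|^2\,\diff t+h^2*\nu_T\Big]<\infty,
 \qquad \E^{\Q_{\lambda,h}}[R]<\infty .
\end{equation}
The first expectation equals that of the quadratic variation
$[N^{\lambda,h}]_T$. Let $\mcQ$ be the set of measures given by admissible
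controls.

\begin{optimisation}
The two problems of \cite{JPS} are
\begin{align}
 &\inf\{\KL{\Q}{\P}:\ \Q\ll\P\text{ is feasible}\},\tag{$P$}\label{P}\\
 &\inf\{\KL{\Q}{\P}:\ \Q\in\mcQ\text{ is feasible}\}.\tag{$P'$}\label{Pp}
\end{align}
\end{optimisation}

Let $K(a)=\log\E[e^{a\cdot\mfX}]$. The Lagrange multiplier is supplied by the
following condition, which is \cite[Assumption 2.4]{JPS}.

\begin{assumption}\label{ass:eta}
There is $\eta^*\in\R^{r_1+r_2}$ such that $-\eta^*$ lies in the interior of
$\{K<\infty\}$ and $\nabla K(-\eta^*)=0$.
\end{assumption}

We use four textbook facts. The numbers in parentheses refer to \cite{JS}.
\begin{itemize}
\item[(F1)] A semimartingale $S$ has a continuous local martingale part $S^c$,
which is linear in $S$ and vanishes if $S$ has finite variation. For
$F\in C^{1,2}$, It\^o's formula shows that $F(t,S_t)$ is a semimartingale with
continuous martingale part $\int\nabla_xF(t,S_{t-})\cdot\diff S^c_t$
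(I.4.27, I.4.57).

\item[(F2)] Let $N$ be a local martingale with $N_0=0$, and $H$ a predictable
field with $\Delta N_t=\int_\M H_t(z)\,\mu(\{t\},\diff z)$ for all $t$. Then
$H*\tilde\mu$ exists and equals $N-N^c$. This is the definition of the
compensated integral (II.1.27). Its integrability requirement, that
$(\sum_{s\le\cdot}(\Delta N_s)^2)^{1/2}$ be locally integrable, holds for every
local martingale (I.4.55).

\item[(F3)] If $Z$ is a martingale with $Z_0=1$ and $Z_T>0$, then $Z$ and $Z_-$
never vanish (III.3.6). Its stochastic logarithm $N=\int\diff Z/Z_-$ is a local
martingale, $Z=\mcE(N)$, and (I.4.61)
\begin{equation}\label{eq:DD}
 \log Z=N-\tfrac12\langle N^c\rangle
 +\sum_{s\le\cdot}\big(\log(1+\Delta N_s)-\Delta N_s\big).
\end{equation}
In particular, $N^c=(\log Z)^c$.

\item[(F4)] Under $\Q_{\lambda,h}$, the process $W+\int\lambda_t\,\diff t$ is a
Brownian motion and $\mu$ has compensator $(1-h_t(z))\,\nu(\diff z)\,\diff t$.
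This is Girsanov's theorem (III.3.11, III.3.17).
\end{itemize}

\subsection{Candidate Solution and Verification}\label{sec:candidate}

For $\eta=(\eta_1,\eta_2)\in\R^{r_1}\times\R^{r_2}$ with $K(-\eta)<\infty$, the
candidate is the probability measure $\Q^\eta\sim\P$ with Radon-Nikodym (RN)
density
\begin{equation}\label{eq:tilt}
 \frac{\diff\Q^\eta}{\diff\P}=e^{-\eta\cdot\mfX-K(-\eta)}
 =\frac{\exp\big(-\eta_1\cdot f(X_T)-\eta_2\cdot\int_0^Tg(X_s)\,\diff s\big)}
 {\E\big[\exp\big(-\eta_1\cdot f(X_T)-\eta_2\cdot\int_0^Tg(X_s)\,\diff s\big)\big]} .
\end{equation}

\begin{proposition}[Verification]\label{prop:gibbs}
If $K(-\eta)<\infty$ and $\Q^\eta$ is feasible, then $\Q^\eta$ is the unique
solution of \eqref{P}. Under Assumption \ref{ass:eta}, $\Q^{\eta^*}$ is
feasible.
\end{proposition}

\begin{proof}
Let $\Q$ be feasible. Taking $\Q$-expectations in
$\log\frac{\diff\Q}{\diff\P}=\log\frac{\diff\Q}{\diff\Q^\eta}-\eta\cdot\mfX-K(-\eta)$
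gives
\[
 \KL{\Q}{\P}=\KL{\Q}{\Q^\eta}-K(-\eta)\ \ge\ -K(-\eta),
\]
with equality exactly when $\Q=\Q^\eta$. In the interior of its domain, $K$ may
be differentiated under the expectation. Hence $\mfX$ is
$\Q^{\eta^*}$-integrable with mean $\nabla K(-\eta^*)=0$.
\end{proof}

\subsection{Representation of the RN-density}\label{sec:rep}

For $\eta\in\R^{r_1+r_2}$, define
\[
 C_t=\eta_1\cdot\big(f(X_T)-c\big)+\eta_2\cdot\Big(\int_t^Tg(X_s)\,\diff s-d\Big),
 \qquad \omega(t,x)=\E_{t,x}\big[e^{-C_t}\big],\qquad J=-\log\omega .
\]
Call $\eta$ \emph{regular} if $J$ is finite and of class $C^{1,2}$ on
$[0,T)\times\R^n$. In that case $K(-\eta)=-J(0,x_0)$ is finite, and for $t<T$ we
set
\begin{equation}\label{eq:controls}
 \lambda^\eta_t=\sigma(t,X_t)^\intercal\,\nabla_xJ(t,X_t),\qquad
 h^\eta_t(z)=1-\frac{\omega\big(t,X_{t-}+\gamma(t,X_{t-},z)\big)}{\omega(t,X_{t-})} .
\end{equation}
Both are set to zero at $t=T$.

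\begin{theorem}[Representation of the RN-density]\label{thm:rep}
Let Assumption \ref{ass:lip} hold and let $\eta$ be regular. Then
$(\lambda^\eta,h^\eta)$ is a control, $\Q_{\lambda^\eta,h^\eta}=\Q^\eta$, and
the martingale $Z=Z^{\lambda^\eta,h^\eta}$ satisfies
\begin{equation}\label{eq:logZ}
 \log Z_t=J(0,x_0)-J(t,X_t)-\eta_2\cdot\int_0^tg(X_s)\,\diff s,\qquad t\in[0,T].
\end{equation}
The control is admissible as soon as it satisfies \eqref{eq:moments}.
\end{theorem}

\begin{proof}
Define $Z$ as the c\`adl\`ag martingale $\E[\diff\Q^\eta/\diff\P\mid\F_t]$. The
Markov property gives \eqref{eq:logZ} almost surely for each $t$. Both sides are
right-continuous on $[0,T)$, so \eqref{eq:logZ} holds for all $t$ at once. Let
$N$ be the stochastic logarithm of $Z$, as in (F3). We show that
$N=N^{\lambda^\eta,h^\eta}$.

\emph{The continuous part.} Since $X^c=\int\sigma(t,X_t)\,\diff W_t$, equation
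\eqref{eq:logZ} and (F1) give
\[
 N^c=(\log Z)^c=-\int_0^\cdot\lambda^\eta_t\cdot\diff W_t\qquad\text{on }[0,T).
\]
Hence $\int_0^T|\lambda^\eta_t|^2\,\diff t=\langle N^c\rangle_T<\infty$, and the
equality extends to $T$ by continuity.

\emph{The jumps.} For $t<T$, equation \eqref{eq:logZ} and the continuity of
$\omega$ give
\[
 \Delta N_t=\frac{Z_t}{Z_{t-}}-1=\frac{\omega(t,X_t)}{\omega(t,X_{t-})}-1
 =-\int_\M h^\eta_t(z)\,\mu(\{t\},\diff z),
\]
because $X$ jumps by $\gamma(t,X_{t-},z)$ at an atom $(t,z)$ of $\mu$ and has no
other jumps. At time $T$ we have $X_T=X_{T-}$ almost surely. Thus $Z_T$ is
$\F_{T-}$-measurable, and $Z_{T-}=\E[Z_T\mid\F_{T-}]=Z_T$. So $\Delta N_T=0$,
and (F2) yields $N-N^c=-h^\eta*\tilde\mu$ on $[0,T]$.

Therefore $Z=\mcE(N)=Z^{\lambda^\eta,h^\eta}$. Finally, $|\log Z_T|$ is at most
a constant multiple of $1+R$, so \eqref{eq:moments} makes the divergence finite.
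\end{proof}

\subsection{Solution to the Optimisation Problems}\label{sec:solution}

\begin{theorem}[Solution to \eqref{P} and \eqref{Pp}]\label{thm:main}
Let Assumptions \ref{ass:lip} and \ref{ass:eta} hold, and let $\eta^*$ be
regular. Let $\Q^*$ and $(\lambda^*,h^*)$ be given by \eqref{eq:tilt} and
\eqref{eq:controls} with $\eta=\eta^*$.
\begin{itemize}
\item[(i)] The measure $\Q^*$ is the unique solution of \eqref{P}, and
$\Q^*=\Q_{\lambda^*,h^*}$. Under $\Q^*$, the process
$W^*=W+\int\lambda^*_t\,\diff t$ is a Brownian motion and $\mu$ has compensator
$\nu^*(\diff t,\diff z)=(1-h^*_t(z))\,\nu(\diff z)\,\diff t$.

\item[(ii)] If $(\lambda^*,h^*)$ satisfies \eqref{eq:moments}, then
$\Q^*\in\mcQ$, it is the unique solution of \eqref{Pp}, and
\[
 \diff X_t=\Big(\alpha-\sigma\lambda^*_t-\int_\M\gamma\,h^*_t(z)\,\nu(\diff z)\Big)\diff t
 +\sigma\,\diff W^*_t+\int_\M\gamma\,(\mu-\nu^*)(\diff t,\diff z),
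\]
with the coefficients evaluated as in \eqref{eq:sde}.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) combines Proposition \ref{prop:gibbs}, Theorem \ref{thm:rep} and (F4).
Under \eqref{eq:moments}, Theorem \ref{thm:rep} gives $\Q^*\in\mcQ$. As $\Q^*$
is the unique minimiser among all feasible measures, it is the unique minimiser
among those in $\mcQ$. By Cauchy-Schwarz, Assumption \ref{ass:lip} and
\eqref{eq:moments}, we have $|\gamma h^*|*\nu_T<\infty$ almost surely. We may
therefore substitute $\diff W=\diff W^*-\lambda^*\diff t$ and
$\tilde\mu=(\mu-\nu^*)-h^*\nu(\diff z)\,\diff t$ in \eqref{eq:sde}.
\end{proof}

\begin{remark}[Comparison with \cite{JPS}]
In \cite{JPS} it is assumed that $\eta^*$ is regular, that $J$ is continuous up
to $T$ with quadratic growth, that $\E^{\Q_{\lambda^*,h^*}}[R]<\infty$, and that
\begin{equation}\label{eq:novikov}
 \E\Big[\exp\Big(\tfrac12\int_0^T|\lambda^*_t|^2\,\diff t+(h^*)^2*\mu_T\Big)\Big]<\infty .
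\end{equation}
Since $u\le e^u$ and $\E[h^2*\mu_T]=\E[h^2*\nu_T]$, these hypotheses imply
\eqref{eq:moments}. Thus Theorem \ref{thm:main} contains Theorem 2.9 and
Proposition 2.10 of \cite{JPS}. It also contains Theorem 2.11 there under the
hypotheses of Theorem 2.9, on which the proof in \cite{JPS} relies; see Section
\ref{sec:converse}. Our Theorem \ref{thm:rep} contains their Corollary 2.8. It
gives their Theorem 2.7, where $G(u)=e^{\kappa u}$, on taking $f=-\log H$,
$g=-\kappa\ell$, $c=d=0$ and $\eta=(1,1)$.

The formula for $Z^{\lambda,h}$ displayed in \cite{JPS} is \eqref{eq:DD} with
the monotone sum $(\log(1-h)+h)*\mu$ split into a compensated integral and its
compensator. The split requires this sum to be locally integrable. For the
optimal control under quadratic growth of $J$, that follows from \eqref{eq:DD}
and \eqref{eq:logZ}, since $\sup_t|J(t,X_t)|$ is integrable and
$\sup_{s\le\cdot}|N_s|$ is locally integrable.
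\end{remark}

\section{Two Complements}\label{sec:complements}

\subsection{The Value Function}\label{sec:value}

The dynamic verification theorem \cite[Theorem 2.6]{JPS} was not needed above.
It follows from Jensen's inequality and the usual formula for the entropy of a
Girsanov transform (see, e.g., \cite{LeonardG}), whose proof we include. For a
control $(\lambda,h)$, put
\[
 k_s=\tfrac12|\lambda_s|^2+\int_\M\psi(h_s(z))\,\nu(\diff z),\qquad
 \psi(u)=(1-u)\log(1-u)+u\ \ge0 .
\]

\begin{proposition}[Value function]\label{prop:value}
Let Assumption \ref{ass:lip} hold and let $\eta$ be regular. For every
admissible control and every $t\in[0,T]$,
\begin{equation}\label{eq:value}
 \E^{\Q_{\lambda,h}}\Big[\int_t^Tk_s\,\diff s+C_t\ \Big|\ \F_t\Big]\ \ge\ J(t,X_t)
 \qquad\text{a.s.}
\end{equation}
If $(\lambda^\eta,h^\eta)$ satisfies \eqref{eq:moments}, it attains equality.
\end{proposition}

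\begin{proof}
Write $Y=Z^{\lambda,h}$ and $\Q=\Q_{\lambda,h}$. It\^o's formula gives
$Y\log Y=L+A$, where $L=\int(1+\log Y_-)\,\diff Y$ is a local martingale and
$A=\frac12\int Y_s|\lambda_s|^2\diff s+(Y_-\psi(h))*\mu$ is increasing. For
stopping times $\tau\le T$ we have
$-1/e\le Y_\tau\log Y_\tau\le\E[Y_T\log Y_T\mid\F_\tau]$, so these variables are
uniformly integrable. Localising $L$ shows that $\E[A_T]<\infty$, and hence that
$L$ is a martingale. Therefore
\[
 \E\Big[Y_T\log\frac{Y_T}{Y_t}\,\Big|\,\F_t\Big]=\E[A_T-A_t\mid\F_t]
 =\E\Big[\int_t^TY_sk_s\,\diff s\,\Big|\,\F_t\Big]
 =\E\Big[Y_T\int_t^Tk_s\,\diff s\,\Big|\,\F_t\Big].
\]
By Bayes' rule, the left side of \eqref{eq:value} equals $\E^\Q[V\mid\F_t]$,
where $V=\log(Y_T/Y_t)+C_t$. Jensen's inequality gives
\[
 \E^\Q[V\mid\F_t]\ge-\log\E^\Q[e^{-V}\mid\F_t]=-\log\E[e^{-C_t}\mid\F_t]=J(t,X_t).
\]
For $(\lambda^\eta,h^\eta)$, equation \eqref{eq:logZ} shows that $V=J(t,X_t)$.
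\end{proof}

Conditioning \eqref{eq:value} on $X_t$ identifies $J$ as the value function. If
the value at $(t,x)$ is instead defined by restarting $X$ there, apply the
proposition to the restarted process at its initial time. This gives the value
$J(t,x)$ at every starting point for which \eqref{eq:moments} holds.

\subsection{Solutions of the Restricted Problem}\label{sec:converse}

Theorem 2.11 of \cite{JPS} says that any solution of \eqref{Pp} is the unique
solution of \eqref{P}. Its proof there uses the multiplier and the regularity
hypotheses, although its statement does not repeat them. With those hypotheses,
Theorem \ref{thm:main} proves it in any filtration. We now remove them when the
filtration is generated by the noise. We make no such claim for larger
filtrations. The additional tool is martingale representation
\cite[III.4.34]{JS}: in this filtration, every local martingale starting at zero
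is the sum of an integral against $W$ and an integral against $\tilde\mu$.

\begin{proposition}\label{prop:converse}
Let Assumption \ref{ass:lip} hold, and let $(\F_t)$ be the augmented filtration
generated by $W$ and $\mu$. If $\Q$ solves \eqref{Pp}, then $\Q=\Q^\eta$ for
some $\eta$, and $\Q$ is the unique solution of both \eqref{P} and \eqref{Pp}.
\end{proposition}

\begin{proof}
Let $Y=\mcE(N)$ be the density process of $\Q$, and put
$b=\E\big[[N]_T\big]<\infty$. Let $\phi$ be $\F_T$-measurable with
$|\phi|\le\frac12$ and $\E^\Q[\phi]=0$. We first show that the measure
$(1+\phi)\,\Q$ lies in $\mcQ$. It has finite divergence and integrates $R$. Its
density process is $UY$, where
$U_t=\E^\Q[1+\phi\mid\F_t]\in[\frac12,\frac32]$. By the product rule, the
stochastic logarithm $N'$ of $UY$ satisfies
\begin{equation}\label{eq:Nprime}
 \diff N'=\diff N+\frac{\diff U+\diff[U,N]}{U_-} .
\end{equation}
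Martingale representation and $\Delta N'>-1$ show that $N'=N^{\lambda',h'}$ for
some control. By \eqref{eq:Nprime}, $(N')^c=N^c+\int\diff U^c/U_-$ and
$\Delta N'=(\Delta U+U\Delta N)/U_-$. Hence $[N']\le8[U]+18[N]$, and it remains
to show that $[U]_T$ is $\P$-integrable.

By \eqref{eq:Nprime}, $U+[U,N]$ is a $\P$-local martingale. Thus
$[U]=U^2-1-2\int U_-\,\diff U$ differs from $U^2-1+2\int U_-\,\diff[U,N]$ by a
$\P$-local martingale. Stop at a time $\tau$ that makes the latter a martingale
and $[U]_\tau$ bounded. By the Kunita-Watanabe inequality,
$u=\E\big[[U]_\tau\big]$ satisfies $u\le\frac54+3\sqrt{ub}$, so
$u\le\frac52+9b$. Monotone convergence along a localising sequence gives
$\E\big[[U]_T\big]<\infty$, as required.

Now let $\phi$ be bounded and $\F_T$-measurable, with $\E^\Q[\phi]=0$ and
$\E^\Q[\phi\,\mfX]=0$. For small $|\varepsilon|$, the measure
$(1+\varepsilon\phi)\,\Q$ is feasible and lies in $\mcQ$. Its divergence is
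\[
 \KL{\Q}{\P}+\varepsilon\,\E^\Q[\phi\log Y_T]+O(\varepsilon^2),
\]
so optimality forces $\E^\Q[\phi\log Y_T]=0$. A linear functional that vanishes
on the common kernel of finitely many others is a linear combination of them.
Hence $\log Y_T=a-\eta\cdot\mfX$ for some $a$ and $\eta$, almost surely under
$\Q\sim\P$. Thus $\Q=\Q^\eta$, and Proposition \ref{prop:gibbs} applies.
\end{proof}

\section{Analytically Tractable Examples}\label{sec:examples}

Both constraints below are of the kind studied in \cite[Section 3]{JPS}. We take
$X=W$ one-dimensional and $T=1$.

\subsection{A Value-at-Risk Constraint}

Impose $\Q(X_1\le q)=\beta\in(0,1)$. Let $\Phi$ be the standard normal
distribution function, and suppose that $p=\Phi(q)\ne\beta$. Then
\[
 e^{-\eta^*}=\frac{\beta(1-p)}{(1-\beta)p},\qquad
 \omega(t,x)=e^{\eta^*\beta}\Big(1+(e^{-\eta^*}-1)\,
 \Phi\Big(\frac{q-x}{\sqrt{1-t}}\Big)\Big)\quad\text{for }t<1 .
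\]
So $\eta^*$ is regular, although $J$ is discontinuous at $(1,q)$. The density
process is bounded above and away from zero. Its stochastic logarithm is
therefore square integrable, and \eqref{eq:moments} holds. Both parts of Theorem
\ref{thm:main} apply.

\subsection{Brownian Motion with Reduced Variance}

Impose $\E^\Q[X_1]=0$ and $\E^\Q[X_1^2]=\frac14$. Then $\eta^*=(0,\frac32)$, and
a Gaussian integral shows that $J(t,x)$ equals $\frac{3x^2}{2(4-3t)}$ plus a
smooth function of $t$. Hence $\lambda^*_t=3X_t/(4-3t)$. This process is square
integrable and the density is bounded, so \eqref{eq:moments} holds. Theorem
\ref{thm:main} gives
\[
 \diff X_t=-\frac{3X_t}{4-3t}\,\diff t+\diff W^*_t .
\]
However, \eqref{eq:novikov} fails. Since $\E[W_t^2\mid W_1]\ge t^2W_1^2$,
Jensen's inequality bounds the expectation in \eqref{eq:novikov} from below by
$\E[e^{\theta W_1^2/2}]$. This is infinite, because
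\[
 \theta=\int_0^1\frac{9t^2}{(4-3t)^2}\,\diff t=5-\tfrac83\log4>1 .
\]

\end{document}
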